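# The Capacitated Arc Routing Problem with Unit Demands: All Facets Supported on One Minimal Cutset and One Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belenguer and Benavent reduced the facet question for the (S, p)-inequalities of the Capacitated Arc Routing Problem (CARP), whose deadheading part counts how often a vehicle p crosses a minimal edge cutset δ(S), to a question on the Generalized Assignment Problem. For unit demands they settled it for four particular families. In this paper we determine all the facets of this type for unit demands, when the number of vehicles and the capacity are at least two. The facets belong to two explicit families, for which we give necessary and sufficient facet conditions. They include the known ones and can be exponentially more numerous. For given S and p, the whole class can be separated with one maximum flow computation.

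For general demands we extend the reduction to inequalities with one minimal cutset per vehicle. This gives an exact facet criterion for the aggregated inequalities of a minimal cutset, and explicit sufficient conditions for the aggregated capacity constraints when there is enough spare capacity.

**Keywords:** arc routing, polyhedral combinatorics, facets, separation, network flows

## 1. Introduction

Refuse collection and winter gritting are typical services that are delivered along streets by vehicles of limited capacity. Their basic model is the Capacitated Arc Routing Problem (CARP) of Golden and Wong [11]. We are given a connected undirected graph $G=(V,E)$ with a depot, node 1, and a nonempty set $R$ of *required* edges with demands $d_e>0$. There are $K$ vehicles of capacity $Q$. Each required edge must be serviced by exactly one vehicle, each vehicle follows a closed walk from the depot, and the total traversal cost is to be minimized. The case of unit demands, denoted CARPUD, is already NP-hard.

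Belenguer and Benavent [4] introduced the polyhedron $P_{\rm CARP}$ and related it to the polytope $P_{\rm GAP}$ of feasible assignments of required edges to vehicles. Their central result [4, Theorem 4.4] concerns the *(S, p)-inequalities*
$$ax+y_p(\delta(S))\ge a_0,$$
where $x$ describes the assignment and $y_p(\delta(S))$ counts the deadheading traversals of a minimal cutset by vehicle $p$. Under a nondegeneracy assumption, such an inequality, if valid, induces a facet exactly when its face projects onto a full-dimensional subset of $P_{\rm GAP}$. For unit demands they made this condition explicit for four families [4, Theorems 4.5–4.8]. The criterion does not tell which other inequalities satisfy it. They also showed that it fails for inequalities aggregated over the vehicles, whose facet conditions they obtained only for unit demands.

Further valid inequalities and cutting plane algorithms are found in Letchford [12], Belenguer and Benavent [5] and Ghiani et al. [10]. The later exact methods of Bode and Irnich [6], Bartolini et al. [3] and Pecin and Uchoa [15] combine cuts with column generation. We know of no classification of the (S, p)-facets in this literature.

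Our main result, Theorem 4.5, is such a classification for unit demands, $K\ge2$ and $Q\ge2$. It lists every facet induced by an inequality whose deadheading variables belong to one vehicle and one minimal cutset. No restriction is placed on the coefficients of the service variables of any vehicle. Theorems 4.5–4.8 of [4] are special cases.

Several ingredients come from earlier work. Our first family has the form of the residual capacity and effective capacity inequalities for facility location of Leung and Magnanti [13] and Aardal et al. [1]. Our second family extends the parity constraints of [4], which are relatives of the cocircuit inequalities of Barahona and Grötschel [2]. Convexifying between consecutive values of one integer quantity is the idea behind split cuts [7], and we carry it out with Gale's flow theorem [8]. An arbitrary parity condition on a bipartite assignment leads to a complicated polytope (Nägele et al. [14]). The description here is simple because the parity condition concerns a single vehicle.

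Section 2 recalls the formulation. Section 3 deals with general demands and extends the criterion of [4] to several vehicles. Section 4 contains the classification. Section 5 treats separation and shows that testing validity becomes intractable when any one of the three restrictions (unit demands, one vehicle, minimal cutset) is removed.

The dimension of a set is that of its affine hull. An *implicit equation* of a set is an equation satisfied by all its points. For a vector $w$ and an index set $T$ we write $w(T)=\sum_{e\in T}w_e$.

## 2. The integer formulation and its cutset inequalities

Let $I=\{1,\dots,K\}$. We assume throughout that $K\ge2$ and that the instance is feasible. For $S\subseteq V-\{1\}$, let $\delta(S)$ be the set of edges with one end in $S$ and $E(S)$ the set of edges with both ends in $S$. Their required edges form $\delta_R(S)$ and $E_R(S)$. The cutset $\delta(S)$ is *minimal* if $S\neq\emptyset$ and both $S$ and $V-S$ induce connected graphs.

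The binary variable $x_{ep}$ indicates that vehicle $p$ services $e\in R$. The nonnegative integer $y_{ep}$ counts its other traversals of $e\in E$. We write $x_p=(x_{ep})_{e\in R}$ and $y_p=(y_{ep})_{e\in E}$. A *GAP solution* is a binary vector $x$ with
$$\sum_{p\in I}x_{ep}=1\quad(e\in R),\qquad \sum_{e\in R}d_ex_{ep}\le Q\quad(p\in I).\tag{1}$$
An *extended K-route* is a pair $(x,y)$ such that $x$ is a GAP solution and, for each $p$, the multigraph $x_p+y_p$ has even degrees and connects every edge serviced by $p$ to the depot.

The convex hulls of these two sets are $P_{\rm GAP}$ and $P_{\rm CARP}$. By [4, Theorems 2.2 and 3.1], $P_{\rm CARP}$ is a polyhedron of dimension $\dim P_{\rm GAP}+K|E|$, and its implicit equations are those of $P_{\rm GAP}$. Moreover, an inequality in $x$ alone induces a facet of one of them if and only if it does so for the other.

The four families of (S, p)-inequalities analysed in [4] are the following, the last one for unit demands:
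$$x_p(\delta_R(S))+y_p(\delta(S))\ge 2x_{fp},\qquad f\in E_R(S),\tag{2}$$
$$x_p(\delta_R(S)-H)+y_p(\delta(S))\ge x_p(H)-|H|+1,\qquad H\subseteq\delta_R(S),\ |H|\text{ odd},\tag{3}$$
$$x_p(\delta_R(S))+y_p(\delta(S))\ge2\qquad\text{if every vehicle must enter }S,\tag{4}$$
$$2x_p(\delta_R(S)\cup E_R(S))\le Q\,[x_p(\delta_R(S))+y_p(\delta(S))].\tag{5}$$
If $D(S)$ is the total demand of $\delta_R(S)\cup E_R(S)$, the aggregated capacity constraint of [4] is
$$\sum_{p\in I}y_p(\delta(S))\ge2\lceil D(S)/Q\rceil-|\delta_R(S)|.\tag{6}$$

For a binary vector $x_p$, define
$$h_S(x_p)=\begin{cases}1&\text{if }x_p(\delta_R(S))\text{ is odd},\\ 2&\text{if }x_p(\delta_R(S))=0\text{ and }x_p(E_R(S))>0,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 2.1.** *Let $\delta(S)$ be minimal and let $x_p$ be given. A nonnegative integer vector $z$ on $\delta(S)$ extends to a feasible deadheading vector $y_p$ if and only if $z(\delta(S))-h_S(x_p)$ is a nonnegative even integer.*

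**Proof:** The condition says that the total number of crossings of $\delta(S)$ is even, and that it is positive if an edge of $E_R(S)$ is serviced. This is clearly necessary.

Conversely, under this condition each of $S$ and $V-S$ contains an even number of odd nodes of $x_p+z$. Both sets induce connected graphs, so the parities can be corrected by paths inside them. Then add two copies of every edge of $E(S)\cup E(V-S)$. All serviced edges are now connected to the depot. □

## 3. Cutset inequalities and the generalized assignment polyhedron

In this section the demands are arbitrary. Let $\emptyset\ne I_0\subseteq I$, and choose a minimal cutset $\delta(S_p)$ for each $p\in I_0$. Consider a valid inequality
$$ax+\sum_{p\in I_0}b_p\,y_p(\delta(S_p))\ge a_0,\qquad b_p>0.\tag{7}$$
Call a GAP solution $x$ *tight* if $ax+\sum_{p\in I_0} b_ph_{S_p}(x_p)=a_0$. Let $\Omega$ be the set of vectors $(x,(h_{S_p}(x_p))_{p\in I_0})$ with $x$ tight. Let $I_1$ be the set of $p\in I_0$ for which $h_{S_p}(x_p)=0$ on all tight solutions.

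**Theorem 3.1.**

(a) *Let $ax+by\ge a_0$ induce a facet of $P_{\rm CARP}$, with $b_{ep}=0$ unless $p\in I_0$ and $e\in\delta(S_p)$. Then either the facet is induced by some $y_{ep}\ge0$, or $b_{ep}$ is constant on $\delta(S_p)$ for each $p\in I_0$.*

(b) *If the face $F$ induced by (7) is nonempty, then*
$$\dim F=\dim\Omega+K|E|-|I_0|-\sum_{p\in I_1}(|\delta(S_p)|-1).\tag{8}$$

**Proof:**

(a) Suppose that $b_{fp}>b_{ep}$ with $e,f\in\delta(S_p)$. By Lemma 2.1, a deadheading traversal of $f$ can be replaced by one of $e$, changing otherwise only variables with coefficient zero. Hence $y_{fp}=0$ on the facet, which is therefore induced by $y_{fp}\ge0$.

(b) By Lemma 2.1, the linear map $(x,y)\mapsto(x,(y_p(\delta(S_p)))_{p\in I_0})$ sends $F$ onto $\operatorname{conv}\Omega$. Let $L$ be the space of vectors $(0,y)$ such that $y_p(\delta(S_p))=0$ for $p\in I_0$, and $y_{ep}=0$ for $p\in I_1$, $e\in\delta(S_p)$. Every direction of $F$ in the kernel of the map lies in $L$.

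Conversely, $L$ consists of directions of $F$. A variable that does not occur in (7) can be increased by two without leaving $F$. For $p\in I_0-I_1$, take a tight $x$ with $h_{S_p}(x_p)>0$. By Lemma 2.1, all these traversals can be put on any chosen edge of $\delta(S_p)$, which gives the remaining directions. Thus $\dim F=\dim\Omega+\dim L$, and this is (8). □

For one vehicle we recover the criterion of [4, Theorem 4.4], in the form that we need later.

**Corollary 3.2.** *Let $\delta(S)$ be minimal and $\delta_R(S)\cup E_R(S)\ne\emptyset$. A valid (S, p)-inequality induces a facet if and only if*

(α) *its tight solutions affinely span the affine hull of $P_{\rm GAP}$, and*

(β) *some tight solution has $h_S(x_p)>0$.*

**Proof:** The last coordinate of $\Omega$ is an affine function of $x$. By (8), the inequality induces a facet exactly when (α) holds and either (β) holds or $|\delta(S)|=1$. If $|\delta(S)|=1$ and (β) fails, then $x_p(\delta_R(S)\cup E_R(S))=0$ on all tight solutions. This is not an implicit equation of $P_{\rm GAP}$, because the vehicles are interchangeable. Hence (α) fails too. □

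We turn to aggregated inequalities. Let $\delta(S)$ be minimal, and let $a_0$ be the minimum of $\sum_py_p(\delta(S))$ over $P_{\rm CARP}$. Put
$$\mathcal X=\{x_1: x\text{ a GAP solution}\},\qquad \mathcal X^*=\Big\{(x_1,h_S(x_1)): x\text{ a GAP solution},\ \sum_ph_S(x_p)=a_0\Big\}.$$

**Theorem 3.3.** *If $\delta(S)$ is minimal and $a_0>0$, the face induced by $\sum_py_p(\delta(S))\ge a_0$ has codimension*
$$1+(K-1)(\dim\mathcal X+1-\dim\mathcal X^*)$$
*in $P_{\rm CARP}$. It is a facet if and only if $\dim\mathcal X^*=\dim\mathcal X+1$.*

**Proof:** Let $\Lambda$ be a nonempty set of $K$-tuples of vectors, invariant under permutations, all with the same sum $K\bar\omega$. Let $\Lambda_1$ be the set of first components. We claim that $\dim\Lambda=(K-1)\dim\Lambda_1$.

The point $\bar\omega$ lies in $\operatorname{conv}\Lambda_1$, so the direction space $L$ of $\Lambda_1$ is spanned by the differences $\omega_i-\omega_j$ with $\omega\in\Lambda$. Every direction of $\Lambda$ belongs to $\{v\in L^K:\sum_pv_p=0\}$. Conversely, subtracting two permutations of $\omega$ that differ by a transposition gives a tuple with $\omega_i-\omega_j$ in any chosen position, its negative in any other, and zeros elsewhere. These tuples span that space, which proves the claim.

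Hence $\dim P_{\rm GAP}=(K-1)\dim\mathcal X$ and $\dim\Omega=(K-1)\dim\mathcal X^*$. By symmetry and $a_0>0$ we have $I_1=\emptyset$. Now apply (8). □

So full dimension of the projection must be supplemented by exactly one condition: $h_S$ must not be affine on the service vectors of the tight solutions. The counterexample in [4, figure 3] violates this condition, since there $h_S(x_p)=x_p(\delta_R(S))$ on all tight solutions.

The criterion gives a sufficient condition that can be read off the data. For $\Delta=1$ it is the sufficiency part of [4, Theorem 4.9] in the case $|R|<KQ$.

**Theorem 3.4.** *Let the demands be integers not exceeding an integer $\Delta$, let $Q\ge2\Delta$ be an integer, and let $\delta(S)$ be minimal. Put $m=\lceil D(S)/Q\rceil$. Then (6) induces a facet of $P_{\rm CARP}$ if*
$$1<m<K,\qquad|\delta_R(S)|<2m,\qquad mQ-D(S)>m(\Delta-1),\qquad KQ-d(R)>K(\Delta-1).$$

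**Proof:** We use the following greedy rule. A partial loading of $n$ vehicles can be completed if their total capacity exceeds the total demand intended for them by at least $(n-1)(\Delta-1)$. Indeed, when an edge $f$ is to be placed, the total free capacity is greater than $n(d_f-1)$, so some vehicle has room for it.

Fix $e\in R$ and create a copy $e'$, with the same demand and the same position relative to $S$. We load $R\cup\{e'\}$ so that:

- $e$ and $e'$ are on different vehicles;
- only vehicles $1,\dots,m$ receive edges of $\delta_R(S)\cup E_R(S)$;
- no vehicle receives more than two edges of $\delta_R(S)$.

The two slack hypotheses allow the greedy rule, even with the copy, first for $E_R(S)$ on $m$ vehicles and then for $E_R(V-S)$ on $K$ vehicles. It remains to place $\delta_R(S)$, $e$ and $e'$.

If $e\in\delta_R(S)$, distribute the at most $2m$ cutset edges, at most two per vehicle, separating $e$ from $e'$.

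If $e\in E_R(V-S)$, first load $\delta_R(S)$, at most two per vehicle, and then $E_R(S)$. One of the first $m$ vehicles still has free capacity at least $\Delta$. Put $e$ there and put $e'$ on vehicle $K$.

If $e\in E_R(S)$, put a cutset edge of largest demand $c$ (if there is one) alone on vehicle 1. Put the others, at most two per vehicle, on vehicles $2,\dots,m$. Vehicle 1 has room for $e$. Suppose that none of $2,\dots,m$ has room for $e'$. Then each of them carries two edges, so $Q-2c\le d_e-1$, and vehicle 1 has free capacity $Q-c\le\Delta-1+d_e$. The total free capacity of the $m$ vehicles is then at most $m(\Delta-1)+d_e$. But it is at least $mQ-D(S)+d_e$, a contradiction.

Deleting either copy gives a GAP solution. By the definition of $m$, each of its first $m$ vehicles services an edge of $\delta_R(S)\cup E_R(S)$. Hence $h_S(x_q)=2u_q-x_q(\delta_R(S))$, where $u_q=1$ for $q\le m$ and $u_q=0$ otherwise. Both solutions are therefore tight for (6).

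Use the coordinates $(x_q,u_q)$, which are linearly equivalent to $(x_q,h_S(x_q))$ on these solutions. The vehicle that received $e$ yields two points of $\mathcal X^*$ that differ only in coordinate $e$. This holds for every $e\in R$, and $u_q$ takes both values. Thus $\dim\mathcal X^*=|R|+1$, and Theorem 3.3 applies. □

## 4. Polyhedral results on CARPUD

In this section all demands are one and $Q\ge2$ is an integer. The two polyhedra are denoted $P_{\rm CARPUD}$ and $P_{\rm GAPUD}$. We fix a vehicle $p$ and a minimal cutset $\delta(S)$ with $\delta_R(S)\cup E_R(S)\ne\emptyset$. (If this set is empty, then $h_S=0$, and every valid (S, p)-inequality follows from $x\in P_{\rm GAPUD}$ and $y\ge0$.)

Give each required edge the weight $w_e=1$. If $|R|<KQ$, add a dummy element $*$ of weight $w_*=KQ-|R|$, and let $x_{*q}=Q-x_q(R)$ be the unused capacity of vehicle $q$. Let $N$ consist of $R$ and the dummy element, if there is one. Then $P_{\rm GAPUD}$ is the transportation polytope defined by $x\ge0$ and
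$$\sum_{q\in I}x_{eq}=w_e\quad(e\in N),\qquad x_q(N)=Q\quad(q\in I).\tag{9}$$
It contains the positive point $x_{eq}=w_e/K$, so (9) defines its affine hull. Put
$$C=\delta_R(S),\qquad B=E_R(S),\qquad A=N-(B\cup C),$$
$$t=y_p(\delta(S)),\qquad k=\tfrac12\,(x_p(C)+t).$$
On an extended K-route, $k$ is a nonnegative integer.

Polytopes obtained from $P_{\rm GAPUD}$ by setting variables to zero and imposing integer bounds on $x_p(C)$ are network flow polytopes, and hence integral. In particular this holds for
$$P_0=\{x\in P_{\rm GAPUD}:x_p(B\cup C)=0\},\qquad P_j=\{x\in P_{\rm GAPUD}:x_p(C)\le2j\}\quad(j\ge1).$$
By Lemma 2.1, the image of $P_{\rm CARPUD}$ under $(x,y)\mapsto(x,k)$ is
$$\Pi=\operatorname{conv}\bigcup_{j\ge0}\,(P_j\times\{j\}).$$

A *split* is a pair $(T,J)$ with $T\subseteq N$ and $J\subseteq I-\{p\}$. Its *complement* is $(\bar T,\bar J)=(N-T,\ I-\{p\}-J)$. Their *surpluses* are
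$$r=w(T)-Q|J|,\qquad\bar r=w(\bar T)-Q|\bar J|=Q-r.$$
Write $x(T,J)=\sum_{e\in T,\,q\in J}x_{eq}$. Equations (9) give
$$x(T,\bar J)+x_p(T)=r+x(\bar T,J).\tag{10}$$
We define the *split connectivity inequalities*
$$x(T,\bar J)+x_p(T\cap A)\ge r(1-k),\qquad r\ge1,\tag{11}$$
and the *split parity inequalities*
$$x(T,\bar J)+x_p(T-C)\ge\frac{r+1}{2}-k,\qquad r\ge3\text{ odd}.\tag{12}$$
Both are positive multiples of (S, p)-inequalities.

**Theorem 4.1.** *The set $\Pi$ is described by $x\in P_{\rm GAPUD}$, $2k\ge x_p(C)$, (11) and (12).*

**Proof:** We first check validity for integer $k$ and $x\in P_k$. If $k\ge1$, (11) is trivial. If $k=0$, then $x_p(T)=x_p(T\cap A)$, and (11) follows from (10). By (10), the left side of (12) is at least $\max\{0,r-2k\}$. This is at least $(r+1)/2-k$ for every integer $k$.

Conversely, let $(x,k)$ satisfy the system. Put $j=\lfloor k\rfloor$, $\mu=j+1-k\in(0,1]$ and $t=2k-x_p(C)\geq 0$. We construct $z$ with
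$$0\le z\le x,\qquad z/\mu\in P_j,\qquad x_p(C)-z_p(C)\le(2j+2)(1-\mu).$$
If $\mu=1$, this forces $z=x$. Otherwise $(x-z)/(1-\mu)\in P_{j+1}$. In both cases $(x,k)\in\Pi$.

We use Gale's theorem [8]: in a capacitated network whose net supplies sum to zero, a feasible flow exists if and only if, for every node set $Z$, the capacity of the arcs leaving $Z$ is at least the net supply of $Z$.

*Case $j=0$.* Take the nodes $N\cup I$, with supply $\mu w_e$ at $e$ and demand $\mu Q$ at $q$. Take an arc $(e,q)$ of capacity $x_{eq}$ for every pair, except for the pairs $(e,p)$ with $e\in B\cup C$. Let $Z=T\cup U$ with $T\subseteq N$ and $U\subseteq I$.

If $p\in U$, the leaving capacity is $x(T,I-U)\ge\max\{0,w(T)-Q|U|\}$, which suffices. If $p\notin U$, Gale's condition is (11) for the split $(T,U)$, or is trivial when its surplus is not positive. A feasible flow $z$ has the required properties, since $x_p(C)\le2k=2(1-\mu)$.

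*Case $j\ge1$.* Replace node $p$ by two nodes $p_1$ and $p_2$. The arcs $(e,p)$ enter $p_1$ if $e\in C$, and $p_2$ otherwise. All arcs $(e,q)$ have capacity $x_{eq}$, and there is one further arc $(p_2,p_1)$, of capacity $t$. The net supplies are $\mu b$, where
$$b_e=w_e,\qquad b_q=-Q\quad(q\ne p),\qquad b_{p_1}=-2j,\qquad b_{p_2}=2j-Q.$$
The capacities themselves form a flow, whose net supplies $b'$ are obtained from $b$ by replacing $j$ with $k$. So the capacity leaving $Z$ is at least $\max\{0,b'(Z)\}$.

We have $b'(Z)\ge b(Z)$ unless $p_1\in Z$ and $p_2\notin Z$. In that case $Z=T\cup J\cup\{p_1\}$ for a split $(T,J)$, and
$$b(Z)=r-2j,\qquad b'(Z)=r-2j-2(1-\mu).$$
If $r-2j\le0$, there is nothing to check. If $r-2j\ge2$, then $b'(Z)\ge\mu b(Z)$. If $r=2j+1$, Gale's condition reads $x(T,\bar J)+x_p(T-C)\ge\mu$, which is (12).

Hence a feasible flow exists. Let $z$ be its restriction to the arcs $(e,q)$. Conservation at $p_1$ and $p_2$ gives $z_p(N)=\mu Q$ and $2j\mu-t\le z_p(C)\le2j\mu$. Thus $z/\mu\in P_j$, and $x_p(C)-z_p(C)\le2k-2j\mu=(2j+2)(1-\mu)$. □

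It remains to decide which of these inequalities induce facets. Say that a split $(T,J)$ with surplus $r$ *fits* a set $X\subseteq N$ if
$$\text{either}\quad J=\emptyset\ \text{ and }\ T\subseteq X,\qquad\text{or}\quad J\ne\emptyset\ \text{ and }\ 0<r<w(T\cap X).$$
For $\Gamma\subseteq N\times I$, let $\Phi(\Gamma)$ be the face of $P_{\rm GAPUD}$ on which all variables outside $\Gamma$ vanish.

**Lemma 4.2.** *Suppose that $(T,J)$ fits $X$ and $(\bar T,\bar J)$ fits $X'$, and put*
$$\Gamma_0=(T\times J)\cup(\bar T\times\bar J)\cup\big(((T\cap X)\cup(\bar T\cap X'))\times\{p\}\big).$$

(a) *$\Gamma_0$ is the support of a point $\hat x\in P_{\rm GAPUD}$. If $J\ne\emptyset$, the values $\hat x_{ep}$ for $e\in T\cap X$ can be any numbers in $(0,w_e)$ with sum $r$.*

(b) *Every $\Gamma\supseteq\Gamma_0$ is the support of a point of $P_{\rm GAPUD}$. Every implicit equation of $\Phi(\Gamma)$ can be reduced, by means of (9), to the form $\sum_{(e,q)\notin\Gamma}c_{eq}x_{eq}=0$.*

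**Proof:**

(a) If $J=\emptyset$, assign all of $T$ to $p$. Otherwise choose the values $\hat x_{ep}$ as stated, for instance proportionally to $w_e$, and divide the remaining weight of each $e\in T$ equally among $J$. Treat $(\bar T,\bar J)$ in the same way. Vehicle $p$ receives $r+\bar r=Q$, and every other vehicle receives $Q$.

(b) The pairs of $\Gamma_0$ form a connected bipartite graph on $N\cup I$. Each further pair closes a cycle, along which a small amount can be alternately added and subtracted. This gives the first assertion. Consequently the affine hull of $\Phi(\Gamma)$ is defined by (9) and the equations $x_{eq}=0$ for $(e,q)\notin\Gamma$. □

By (α), no variable can vanish on all the tight solutions of a facet inducing (S, p)-inequality. We use this repeatedly.

**Theorem 4.3.** *The inequality (12) induces a facet of $P_{\rm CARPUD}$ if and only if one of the following holds:*

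(a) *$(T,J)$ fits $C$ and $(\bar T,\bar J)$ fits $N-C$.*

(b) *$|C|=Q$, and $(T,J)$ is $(C,\emptyset)$ or $(N,I-\{p\})$.*

**Proof:** Put
$$g=x(T,\bar J)+x_p(T-C),\qquad\bar g=x(\bar T,J)+x_p(\bar T\cap C).$$
By (10), $x_p(C)=r-g+\bar g$. So (12) is equivalent to
$$g+\bar g+t\ge1.\tag{13}$$
If $g=\bar g=0$, then $x_p(C)$ is odd and $h_S(x_p)=1$. If $g+\bar g=1$, then $x_p(C)$ is even and positive, so $h_S(x_p)=0$. The tight solutions are therefore the GAP solutions with $g+\bar g\le1$.

*Necessity.* By (β), some GAP solution has $g=\bar g=0$. It satisfies $x_p(T\cap C)=r$ and $x_p(\bar T-C)=\bar r$. Hence $r\le w(T\cap C)$ and $0\le\bar r\le w(\bar T-C)$. In particular, $J=\emptyset$ implies $T\subseteq C$, and $\bar J=\emptyset$ implies $\bar T\subseteq N-C$.

Let $J\ne\emptyset$. If $\bar T\ne\emptyset$, some tight solution has $x(\bar T,J)=1$. It has $x_p(T\cap C)=r+1$, so $(T,J)$ fits $C$. If $\bar T=\emptyset$, then $\bar r\ge0$ forces $\bar J=\emptyset$ and $r=Q$. Then either $(T,J)$ fits $C$, or $|C|=Q$ and (b) holds.

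Let $\bar J\ne\emptyset$. Some tight solution has $x(T,\bar J)=1$, and it has $x_p(\bar T-C)=\bar r+1$. So $(\bar T,\bar J)$ fits $N-C$ unless $\bar r=0$. If $\bar r=0$, then $\bar T\neq\emptyset$. Also no tight solution has $\bar g=1$, since it would have $x_p(C)=Q+1$. Thus $\bar g$ contains no variable, that is, $J=\emptyset$ and $\bar T\cap C=\emptyset$. Then $T=C$ and (b) holds.

*Sufficiency.* In case (b), $g+\bar g=Q-x_p(C)$. The tight solutions are the integer points of the integral polytope $\{x\in P_{\rm GAPUD}:x_p(C)\ge Q-1\}$. This polytope contains a neighbourhood in $P_{\rm GAPUD}$ of any solution in which $p$ services $C$. Such a solution has $h_S(x_p)=1$, so (α) and (β) hold.

In case (a), apply Lemma 4.2 with $X=C$ and $X'=N-C$. The pairs outside $\Gamma_0$ are exactly those that occur in $g+\bar g$. The integer points of $\Phi(\Gamma_0)$ are tight and give (β). Any equation satisfied by all tight solutions reduces to $\sum_{(e,q)\notin\Gamma_0}c_{eq}x_{eq}=0$.

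Fix $(e,q)\notin\Gamma_0$. On $\Phi(\Gamma_0\cup\{(e,q)\})$ we have $x_{eq}=|x_p(C)-r|$. Intersect this face with $r-1\le x_p(C)\le r+1$. The result is an integral polytope, and by Lemma 4.2 it has a point near $\hat x$ with $x_{eq}>0$. So it has an integer point with $x_{eq}=1$. That point is tight, whence $c_{eq}=0$. This proves (α). □

Note that $P_0\ne\emptyset$ if and only if $w(A)\ge Q$.

**Theorem 4.4.** *If $w(A)<Q$, the only facet that an inequality (11) can induce is the face of the valid inequality $k\ge1$. This face is a facet if and only if $w(A)+|B|\ge Q-1$.*

*If $w(A)\ge Q$, the inequality (11) induces a facet of $P_{\rm CARPUD}$ if and only if all the following conditions hold:*

(a) *$(T,J)$ fits $B\cup C$ and $(\bar T,\bar J)$ fits $A$.*

(b) *$|T\cap B|\ge r-1$.*

(c) *If $J=\emptyset$, then $|T|=1$.*

(d) *If $w(A)=Q$, then either $T\cap A=\emptyset$, or $\bar J=\emptyset$ and $T\cap A$ has exactly one element.*

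**Proof:** Let $w(A)<Q$. Then $k\ge1$ is valid, and the face of every inequality (11) lies in its face. The tight solutions of $k\ge1$ are the integer points of $P_1$. Condition (β) asks for one with $x_p(C)\le1$, which exists exactly when $w(A)+|B|\ge Q-1$. In that case $P_1$ contains a neighbourhood of this point in $P_{\rm GAPUD}$, so (α) holds too.

Now let $w(A)\ge Q$. Let $g$ be the left side of (11), and let
$$M=(T\times\bar J)\cup((T\cap A)\times\{p\})$$
be the set of pairs that occur in it. Equality in (11) forces $k\in\{0,1\}$. By (10), the tight solutions are the integer points of the two integral polytopes
$$F_0=\{x\in P_0:x(\bar T,J)=0\},\qquad F_1=\{x\in P_1:g=0\}.$$
Again by (10), $g=r$ on $F_0$, and
$$x_p(\bar T\cap A)=\bar r+x(T,\bar J)\ \text{ on }F_0,\qquad x_p(T-A)=r+x(\bar T,J)\ \text{ on }F_1.\tag{14}$$

*Necessity.* By (β), $F_1$ has an integer point with $x_p(C)\le1$. By (14), this gives (b), $r\le w(T-A)$ and $\bar r\ge0$.

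Also $F_0\ne\emptyset$. Otherwise $g$ vanishes on all tight solutions, so $M=\emptyset$ and (11) reads $k\ge1$, which is not valid.

For distinct $e,f\in N$, exchanging $e$ and $f$ between two vehicles is a direction of $P_{\rm GAPUD}$. Hence
$$x_{ep}/w_e=x_{fp}/w_f\quad\text{cannot hold on all tight solutions.}\tag{15}$$
If $r=w(T-A)$, the variables $x_{ep}$ with $e\in T-A$ are all 1 on $F_1$ and all 0 on $F_0$. So $r=w(T-A)$ implies $r=1$. There are three cases.

- If $J=\emptyset$, then $w(T)=r\le w(T-A)$. Hence $T\subseteq B\cup C$, $|T|=r=1$ and $\bar r=Q-1>0$.
- If $J\ne\emptyset$ and $\bar T\ne\emptyset$, some tight solution has $x(\bar T,J)>0$. It lies in $F_1$, so (14) gives $r<w(T-A)$ and $r<Q$.
- If $\bar T=\emptyset$, then $\bar J=\emptyset$ and $r=Q\ge2$. Hence $r<w(T-A)$.

Thus (c) holds, $(T,J)$ fits $B\cup C$, and $\bar r>0$ whenever $\bar J\ne\emptyset$.

Since $F_0\ne\emptyset$, (14) gives $\bar r\le w(\bar T\cap A)$. If $\bar J=\emptyset$, this means $\bar T\subseteq A$. If $\bar J\ne\emptyset$, some tight solution has $x(T,\bar J)>0$. It lies in $F_0$ and shows that $\bar r<w(\bar T\cap A)$. This proves (a).

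Finally, let $w(A)=Q$ and $e\in T\cap A$. On $F_0$, vehicle $p$ takes all of $A$. So $x_{ep}/w_e=g/r$ on both $F_0$ and $F_1$, and (15) gives $T\cap A=\{e\}$. If $\bar J\ne\emptyset$, exchange an element of $T-A$ and an element of $\bar T$ between $p$ and a vehicle of $\bar J$. This direction changes $g$ but not $x_{ep}$, contradicting (α). So (d) holds.

*Sufficiency.* Apply Lemma 4.2 with $X=B\cup C$ and $X'=A$. We can arrange that $\hat x_p(C)<2$. For $J=\emptyset$ this follows from (c). Otherwise, by (a) and (b), there is an $r$-subset of $T-A$ with at most one edge in $C$. For the prescribed values take a convex combination of its incidence vector and the constant vector $r/|T-A|$, with small positive weight on the latter.

Let $\Gamma=(N\times I)-M$. The polytope $F_1$ contains a neighbourhood of $\hat x$ in $\Phi(\Gamma)$, so it has the same affine hull as $\Phi(\Gamma)$. It also has an integer point with $x_p(C)\le1$, which gives (β). Any equation satisfied by all tight solutions now reduces to
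$$\sum_{(e,q)\in M}c_{eq}x_{eq}=0.$$
We shall show that $F_0\ne\emptyset$ and that $c$ is constant on $M$. Since $g=r>0$ on $F_0$, this gives $c=0$ and proves (α).

We construct a point $\tilde x\in F_0$. Vehicle $p$ receives an amount $\theta$ from $T\cap A$ and an amount $Q-\theta$ from $\bar T\cap A$, in each case proportionally to the weights. The value of $\theta$ is chosen as follows.

- If $\bar J=\emptyset$, take $\theta=r$. Here $\bar T\subseteq A$ is assigned entirely to $p$, and $w(T\cap A)=r+w(A)-Q\ge r$.
- If $\bar J\ne\emptyset$ and $T\cap A=\emptyset$, take $\theta=0$.
- If $\bar J\ne\emptyset$ and $T\cap A\ne\emptyset$, then $w(A)>Q$ by (d). Together with (a), this allows us to choose
$$\max\{0,\,Q-w(\bar T\cap A)\}<\theta<\min\{r,\,w(T\cap A)\}.$$

The remaining weight of $T$ is $Q|J|+r-\theta$. Divide the remainder of every element of $T$ in the same proportions, so that each vehicle of $J$ receives $Q$ in total and the vehicles of $\bar J$ share $r-\theta$ equally. The remaining weight of $\bar T$ is $Q|\bar J|-(r-\theta)$. Divide the remainder of each of its elements equally among $\bar J$. This defines $\tilde x\in F_0$.

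If $\bar J=\emptyset$ and $w(A)=Q$, then $M$ is a single pair by (d), and we are done. In all other cases $\tilde x$ is positive on $M$ and on $T\times J$. Let $(e,q)$ and $(e',q')$ be distinct pairs of $M$.

If $e\ne e'$, then $J\ne\emptyset$ by (c), and we choose $q''\in J$.

If $q\ne q'$, then $\bar J\ne\emptyset$, and there is an $f\in\bar T$ with $\tilde x_{fq}>0$ and $\tilde x_{fq'}>0$. Indeed, if $T\cap A\ne\emptyset$, any $f\in\bar T\cap A$ will do. If $T\cap A=\emptyset$, then $q,q'\in\bar J$, and any $f\in\bar T$ with positive remainder will do. One exists because $Q|\bar J|-r>0$.

Add a small $\varepsilon>0$ at $(e,q)$, $(f,q')$, $(e',q'')$, and subtract it at $(e',q')$, $(f,q)$, $(e,q'')$. Omit the two pairs containing $f$ if $q=q'$, and the two containing $q''$ if $e=e'$. Equations (9) are preserved and the support does not grow, so the new point lies in $F_0$. The only pairs of $M$ affected are $(e,q)$ and $(e',q')$. Hence $c_{eq}=c_{e'q'}$. □

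We can now state the main result.

**Theorem 4.5.** *Let all demands be one, let $K\ge2$, $Q\ge2$ and $|R|\le KQ$. Let $p\in I$, and let $\delta(S)$ be a minimal cutset with $\delta_R(S)\cup E_R(S)\ne\emptyset$. The facets of $P_{\rm CARPUD}$ induced by (S, p)-inequalities are exactly those induced by:*

(i) *the inequalities (12) that satisfy condition (a) or (b) of Theorem 4.3;*

(ii) *if $w(A)\ge Q$, the inequalities (11) that satisfy conditions (a)–(d) of Theorem 4.4;*

(iii) *if $w(A)<Q$ and $w(A)+|B|\ge Q-1$, the inequality $k\ge1$.*

*Any other facet induced by an inequality whose $y$-coefficients vanish outside $\delta(S)\times\{p\}$ is induced by some $y_{ep}\ge0$ or by a facet inducing inequality of $P_{\rm GAPUD}$.*

**Proof:** The listed inequalities induce facets by Theorems 4.3 and 4.4.

Conversely, let an (S, p)-inequality induce a facet $F$. Written in the variables $(x,k)$, it is valid for $\Pi$ and has a positive coefficient of $k$. By Theorem 4.1 and Farkas' lemma, it is a nonnegative combination of the inequalities of that theorem, modulo (9). One of $t\ge0$, (11) and (12) has a positive multiplier and therefore holds with equality on $F$. By (β), it is not $t\ge0$. Its face is proper, so it equals $F$, and Theorems 4.3 and 4.4 place $F$ in the list.

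For the last assertion, note that the $y$-coefficients of a valid inequality are nonnegative, and apply Theorem 3.1(a). □

The known families correspond to the following choices, with (2) and (3) obtained from a single edge or an odd set of edges.

| Inequality | Family | Split $(T,J)$ |
|---|---|---|
| (2), and (3) with $H=\{f\}$ | (11) | $(\{f\},\emptyset)$ |
| (3) with at least three edges in $H$ | (12) | $(H,\emptyset)$ |
| (4) | (11) | $(B\cup C,\ I-\{p\})$ |
| (5) | (11) | $(N,\ I-\{p\})$ |

New facets appear even among the inequalities that involve only vehicle $p$. Let $w(A)>Q$ and $H\subseteq E_R(V-S)$ with $|H|<Q$. The split $(N-H,I-\{p\})$ gives
$$x_p(B\cup C)+x_p(H)\le|H|+(Q-|H|)\,k,$$
which induces a facet exactly when $|B\cup C|>Q-|H|$ and $|B|\ge Q-|H|-1$. For odd $Q\ge3$, the split $(N,I-\{p\})$ in (12) gives
$$x_p(\delta_R(S))-y_p(\delta(S))\le Q-1,$$
which induces a facet exactly when $|\delta_R(S)|\ge Q$.

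The known facets can be an exponentially small part of the list. Let $C=\emptyset$, $|B|=2$, $K=2\ell+1\ge3$ and $|R|=KQ$. Among (2)–(5), only the two inequalities (2) induce facets for this $S$ and $p$. On the other hand, every split with $B\subseteq T$, $|J|=\ell$ and $|T|=\ell Q+1$ satisfies Theorem 4.4. There are
$$\binom{2\ell}{\ell}\binom{KQ-2}{\ell Q-1}$$
such splits, and their facets are distinct. To see this, write (11) as $ax+t\ge a_0$. The numbers $a_{eq}-a_{eq'}-a_{fq}+a_{fq'}$ do not change when equations (9) are added, so they depend only on the facet. For $e\in B$ and $q,q'\ne p$, such a number is positive exactly when $f\in\bar T$, $q\in\bar J$ and $q'\in J$. Hence the facet determines the split.

## 5. Identification of violated inequalities

The proof of Theorem 4.1 is also an exact separation procedure.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.5, let $x\in P_{\rm GAPUD}$ and $y\ge0$ be rational. For given $S$ and $p$, one maximum flow computation in a network with at most $|R|+K+4$ nodes either finds a violated inequality (11) or (12), or proves that $(x,y)$ satisfies every valid (S, p)-inequality.*

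**Proof:** Build the network in the proof of Theorem 4.1 for $j=\lfloor k\rfloor$, and add a source and a sink. If a feasible flow exists, then $(x,k)\in\Pi$, so every valid (S, p)-inequality holds. Otherwise a minimum cut gives a set $Z$ that violates Gale's condition. That proof shows that such a set corresponds to a violated inequality (11) or (12). □

In this setting the validity of a given (S, p)-inequality can also be tested in polynomial time, by solving a minimum cost flow problem over $P_j$ for each $j\le\max\{1,\lceil|C|/2\rceil\}$. None of the three restrictions can be removed without losing this property, unless P = NP.

**Theorem 5.2.** *Deciding whether $ax+\sum_{p\in I_0}y_p(\delta(S))\ge a_0$ is valid for $P_{\rm CARP}$ is coNP-hard in each of the following cases:*

(a) *$|I_0|=1$ and $\delta(S)$ is minimal, but the demands are arbitrary.*

(b) *The demands are one and $\delta(S)$ is minimal, but $I_0=I$.*

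(c) *The demands are one and $|I_0|=1$, but $\delta(S)$ need not be minimal.*

**Proof:** We reduce from three NP-complete problems [9].

(a) Take an instance of Partition with positive integers of size at most $Q$ and sum $2Q$. Use them as demands on edges of a star centred at the depot, and let $K=3$. This instance is feasible. Let $S$ consist of one further leaf, attached by a nonrequired edge. Then $x_p(R)+y_p(\delta(S))\ge1$ is valid exactly when two vehicles cannot carry all the demand.

(b) Take an instance of Set Cover with $n$ elements, covered by sets $U_1,\dots,U_K$. Join the depot to node 2 by a nonrequired edge, and attach to node 2 one required pendant edge for each element. Let $S=V-\{1\}$ and $Q=n$. Put $a_{eq}=0$ if $e\in U_q$, and $a_{eq}=2K+1$ otherwise. The minimum of the left side is twice the size of a smallest cover.

(c) Take a connected bipartite graph with $n\ge3$ nodes, one of which is the depot. Its edges are nonrequired. Attach a required pendant edge to each node, and let $K=2$ and $Q=n$. Let $S$ consist of the colour class not containing the depot, together with its pendant nodes. Then $\delta(S)$ is the original edge set, and
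$$y_p(\delta(S))+(n+1)(n-x_p(R))\ge n+1$$
is valid exactly when the original graph has no spanning closed walk with at most $n$ edges, that is, no Hamiltonian cycle. □

Theorem 5.1 takes the set $S$ as given. We leave open the complexity of separating (11) and (12) over all sets $S$, and we have not tested their computational effect.
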